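# Exact Almost Sure Rates for Varying Kernel Regression Estimates on the Whole Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform almost sure rates for the varying (inverse Gamma) kernel regression estimate have been studied on compact sub-intervals of $(0,\infty)$. This paper finds exact rates and constants on all of $(0,\infty)$, uniformly over smoothing parameters $\alpha$ between two powers of the sample size $n$ with exponents in $(0,2)$. The design density is assumed positive, and smoothness and tail conditions are imposed on it and on the regression and variance functions. Under a moment condition matched to the range of $\alpha$ and to the weight, the weighted uniform error is determined to first order. We then divide the error by its asymptotic standard deviation, assuming that the standardized noise $\eta$ is independent of the covariate and that $\alpha$ is at least of order $n^{2/5}$. The supremum of this ratio, divided by $\sqrt{\log\alpha}$, converges almost surely to an explicit $\kappa\in[1,\infty]$. The limit is finite if and only if $E\exp(\exp(c\eta^4))<\infty$ for some $c>0$. For normal noise the supremum is asymptotic to $(\pi/128)^{1/4}\log\alpha/(\log\log\alpha)^{1/4}$.

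**Keywords:** Varying Kernel Regression; Law of the Logarithm; Weighted Uniform Convergence; Sparse Design; Large Deviations.

**AMS Subject Classification:** 62G08; 62G20; 60F15

## 1. Introduction

In this paper we determine the almost sure size of the largest weighted error of a varying kernel regression estimate over the whole support $(0,\infty)$ of the covariate. The kernel is that of Mnatsakanov and Sarkisian (2012) (M-S), and the regression estimate is due to Koul and Song (2013) (K-S).

Theorem 3.5 of K-S states that, on a fixed compact sub-interval, the uniform error is almost surely

$$O(1/\alpha_n)+o\big(\alpha_n^{1/4}\sqrt{\log n/n}\big),\tag{1.1}$$

where $\alpha_n$ is the smoothing parameter. They mention, without pursuing it, an extension to growing intervals. Compact intervals are also the setting of Shi and Song (2016) and Rosa and Nogueira (2016), who use the Gamma kernel. Upper bounds on expanding sets were obtained by Hansen (2008) for symmetric kernels, by Hirukawa et al. (2022) for the Beta kernel, and by Funke and Hirukawa (2025) for the Gamma kernel. Bounds of this type are divided by the infimum of the design density over the set, and they do not identify constants.

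Exact constants on compact sets are known for the Nadaraya-Watson (N-W) estimate; see Einmahl and Mason (2000) and Deheuvels and Mason (2004). For uniformity in the bandwidth, see Einmahl and Mason (2005) and Varron and Van Keilegom (2011). On the whole space, the closest work concerns density estimates. Giné et al. (2004) proved an exact law for the deviation divided by $f^\beta$, $\beta<1/2$, where $f$ is the density. Related bounds are in Dony and Einmahl (2006) and Portier (2026). We know of no exact law over an unbounded support for a kernel regression estimate divided by its asymptotic standard deviation.

Under the smoothness and tail conditions of Section 3, and for polynomially growing $\alpha$, we prove three results.

First, when the noise has $p>2$ moments, we find the weighted uniform error on $(0,\infty)$ to first order, including the bias. This requires two inequalities linking $p$ to the range of $\alpha$ and to the weight. We show that the result can fail when either inequality is reversed.

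Secondly, we use the reciprocal of the asymptotic standard deviation as the weight, assuming that the standardized noise is independent of the covariate. The random part of the error has its compact-interval order exactly when $E\exp(\exp(c\eta^4))<\infty$ for some $c>0$. Even then, the constant can exceed its compact-interval value.

Thirdly, for such noise with Weibull-type tails, including normal noise, we find the larger order and its constant.

The last two results come from the part of the design where a kernel window holds roughly $\log n$ observations. Their model is the law of Erdős and Rényi (1970) and its version for standardized increments of a random walk (Shao 1995; Kabluchko and Wang 2014). The rate function that enters is the pointwise large deviation rate of the N-W estimate, studied by Louani (1999) and Mokkadem et al. (2008). In our problem, gaps in the random design produce the double exponential moment condition and the factor $(\log\log\alpha)^{-1/4}$.

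## 2. M-S Kernel Regression on the Logarithmic Scale

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X>0$ has density $f$ and

$$Y=m(X)+\varepsilon,\qquad \varepsilon=\sigma(X)\eta,\qquad E(\eta|X)=0,\quad E(\eta^2|X)=1.$$

The estimate is

$$\hat m_{n,\alpha}(x)=\frac{\sum_{i=1}^nK_\alpha(x,X_i)Y_i}{\sum_{i=1}^nK_\alpha(x,X_i)},\qquad K_\alpha(x,u)=\frac{1}{u\Gamma(\alpha+1)}\Big(\frac{\alpha x}{u}\Big)^{\alpha+1}e^{-\alpha x/u}.$$

Put $t=\log x$ and $T_i=\log X_i$, and let

$$g(t)=xf(x),\quad M(t)=m(x),\quad s(t)=\sigma(x),\quad h=(\alpha+2)^{-1/2},\quad d=\log(1+2/\alpha).$$

Thus $g$ is the density of $T_i$. Let $\rho(z)=e^{-z}-1+z$ and $\chi(z)=\operatorname{sgn}(z)\sqrt{2\rho(z)}$. Up to a factor free of $i$, $K_\alpha(x,X_i)$ equals $\exp\{-h^{-2}\rho(T_i-t+d)\}$. This gives the exact representation

$$\hat m_{n,\alpha}(x)=\frac{\sum_i k(U_i)Y_i}{\sum_i k(U_i)},\qquad k(u)=e^{-u^2/2},\qquad U_i=\frac{\chi(T_i-t+d)}{h}.\tag{2.1}$$

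Section 3 lists the assumptions and states the theorems. Section 4 treats the choice of $\alpha$, Section 5 gives examples, and Section 6 contains the proofs. Limits are as $n\to\infty$ unless another variable is indicated.

## 3. Large Sample Results of $\hat m_{n,\alpha}(x)$

Call a function $F$ on $\mathbb R$ *tempered* if $\sup_t g(t)^\epsilon|F(t)|<\infty$ for every $\epsilon>0$. We use the following assumptions.

**(C1).** $g$ is positive and continuously differentiable, $g'/g$ is tempered, and $\int g^\epsilon<\infty$ for every $\epsilon>0$.

**(C2).** $M$ is twice continuously differentiable, and $M,M',M''$ are tempered.

**(C3).** $s$ is positive and continuously differentiable, and $s,1/s,s'$ are tempered.

**(C4).** $\sup_xE(|\eta|^p|X=x)<\infty$ for some $p>2$.

**(C5).** $\eta$ is independent of $X$.

Condition (C1) is of the same kind as the tail regularity assumed by Giné et al. (2004). Conditions (C1)–(C3) allow $f$, $m$ and $\sigma$ to be unbounded. Condition (C5) is not used in Theorem 3.1 or Corollary 3.2.

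Fix $0<\gamma_0\le\gamma_1<1$ and $0<c_0\le1$, and let

$$\mathcal A_n=[c_0n^{2\gamma_0},\,n^{2\gamma_1}/c_0],\qquad r_n(\alpha)=\alpha^{1/4}\sqrt{\log\alpha/n}.$$

The bias and variance functions of K-S are

$$b(x)=x^2\Big[\frac{m'f'}{f}+\frac{m''}2\Big](x)=\Big[\frac{M''}2+\frac{M'g'}g-\frac{3M'}2\Big](t),\qquad v(x)=\frac{\sigma^2(x)}{2\sqrt\pi\,xf(x)}.\tag{3.1}$$

### 3.1. *Weighted Uniform Convergence*

**Theorem 3.1:** *Suppose (C1)–(C4) hold, and*

$$\gamma_1<1-\frac2p,\qquad \beta>\frac12+\frac{\gamma_1}{p(1-\gamma_1)}.\tag{3.2}$$

*Let $I\subseteq(0,\infty)$ be a nondegenerate interval, possibly $(0,\infty)$. Let $W\ge0$ be continuous on $I$, with $W(x)\sigma(x)\le C[xf(x)]^\beta$. Then almost surely, uniformly in $\alpha\in\mathcal A_n$,*

$$\sup_{x\in I}W(x)|\hat m_{n,\alpha}(x)-m(x)|=\sup_{x\in I}W(x)\Big[\frac{|b(x)|}\alpha+\sqrt{v(x)}\,r_n(\alpha)\Big]+o\Big(\frac1\alpha+r_n(\alpha)\Big).\tag{3.3}$$

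In particular, on any set $\{x:xf(x)\ge\delta_n\}$ we have, almost surely and uniformly,

$$|\hat m_{n,\alpha}-m|/\sigma=O\big(\delta_n^{-\beta}[1/\alpha+r_n(\alpha)]\big).$$

The first inequality in (3.2) ensures that $\beta$ can be taken below 1, whereas bounding the numerator and the denominator separately gives the factor $\delta_n^{-1}$.

On compact intervals the tail conditions can be dropped. The smoothness and moment conditions in the next statement follow from (A1)–(A4) of K-S.

**Corollary 3.2:** *Suppose $f$, $fm$ and $\sigma^2$ have bounded continuous second derivatives, and $E(|\varepsilon|^p|X=x)$ is continuous for some $p>2$. Let $f$ and $\sigma$ be positive on a nondegenerate compact interval $I\subset(0,\infty)$, and let $\gamma_1<1-2/p$. Then (3.3) holds with $W=1$.*

**Remark:** For $\alpha_n=n^{2/5}$ and $p>5/2$, the corollary shows that the uniform error is exactly of order $n^{-2/5}\sqrt{\log n}$. So the $o$ in (1.1) must be replaced by $O$. Part (a) below shows that a restriction linking $\alpha_n$ and $p$ is needed as well. The exponent $1-2/p$ is the one in Einmahl and Mason (2005).

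**Theorem 3.3:** *Suppose (C1)–(C5) hold, $\eta$ is symmetric, and $P(|\eta|>y)=y^{-p+o(1)}$ as $y\to\infty$. Let $\alpha=n^{2\gamma}$ with $1/5\le\gamma<1$.*

*(a) If $\gamma>1-2/p$, then for every nondegenerate compact interval $I\subset(0,\infty)$,*

$$\limsup_n\ \sup_I|\hat m_{n,\alpha}-m|/r_n(\alpha)=\infty\quad a.s.$$

*(b) If $\beta<1/2+\gamma/[p(1-\gamma)]$, then*

$$\sup_{x>0}\frac{[xf(x)]^\beta\,|\hat m_{n,\alpha}(x)-m(x)|}{\sigma(x)\,r_n(\alpha)}\to\infty\quad a.s.$$

We do not treat equality in (3.2).

### 3.2. *The Standardized Error*

Define

$$D_n(\alpha)=\sup_{x>0}\Big(\frac{v(x)\sqrt\alpha}{n}\Big)^{-1/2}|\hat m_{n,\alpha}(x)-m(x)|.$$

Let $\tilde D_n(\alpha)$ be the same supremum with $m(x)$ replaced by $E[\hat m_{n,\alpha}(x)|X_1,\dots,X_n]$. These statistics correspond to $\beta=1/2$. For $y>0$, put

$$J_\pm(y)=\sup_{\theta\ge0}\int_{\mathbb R}\Big[1-Ee^{\theta k(u)(\pm\eta-y)}\Big]du,\qquad J=\min(J_+,J_-),\qquad \kappa^2=\sup_{y>0}\frac{\sqrt\pi\,y^2}{J(y)},\tag{3.4}$$

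with the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.4:** *Suppose (C1)–(C5) hold.*

*(a) Almost surely, $\tilde D_n(\alpha)/\sqrt{\log\alpha}\to\kappa\in[1,\infty]$ uniformly in $\alpha\in\mathcal A_n$. If $\gamma_0\ge1/5$, the same holds for $D_n(\alpha)$.*

*(b) $\kappa<\infty$ if and only if $E\exp(\exp(c\eta^4))<\infty$ for some $c>0$.*

*(c) $\kappa>1$ if $E\eta^3\neq0$, or if $E\eta^4>4\sqrt6-6\sqrt2\approx1.313$.*

The limit does not depend on $f$, $m$ or $\sigma$. For comparison, when $1/5\le\gamma_0\le\gamma_1<1-2/p$, Theorem 3.1 gives the limit 1 on every compact interval.

### 3.3. *Normal and Weibull-type Noise*

Normal noise has $\kappa=\infty$. The next theorem gives the correct order.

**Theorem 3.5:** *Suppose (C1)–(C3) and (C5) hold, and $-\log P(|\eta|>y)\sim ay^q$ as $y\to\infty$, where $a,q>0$. Then almost surely, uniformly in $\alpha\in\mathcal A_n$,*

$$\tilde D_n(\alpha)\sim\frac{q^{1/2}}{a^{1/q}}\Big(\frac{\pi}{8\log\log\alpha}\Big)^{1/4}\Big(\frac{\log\alpha}{q+2}\Big)^{1/2+1/q}.\tag{3.5}$$

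*If $\gamma_0\ge1/5$, the same holds for $D_n(\alpha)$. For standard normal $\eta$, the right side equals $(\pi/128)^{1/4}\log\alpha/(\log\log\alpha)^{1/4}$.*

**Remark:** The proofs of the theorems also apply with $\rho(z)=z^2/2$ and $d=0$. They therefore cover the ordinary N-W estimate on $\mathbb R$ with the normal kernel and design density $g$. In that case $\alpha=h^{-2}$, and the term $-3M'/2$ is omitted from (3.1).

## 4. Selection of Smoothing Parameters

Theorems 3.1, 3.4 and 3.5 are uniform in $\alpha$, so they apply to every random choice $\hat\alpha_n\in\mathcal A_n$. This includes the cross-validation and generalized cross-validation choices of K-S when the criteria are minimized over $\mathcal A_n$.

The two terms in (3.3) balance at $\alpha=c(n/\log n)^{2/5}$. Suppose (C1)–(C4) hold with $p>5/2$, and let $W$ be as in Theorem 3.1 with $\beta>1/2+1/(4p)$. For this choice of $\alpha$,

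$$\Big(\frac n{\log n}\Big)^{2/5}\sup_IW|\hat m_{n,\alpha}-m|\to\sup_IW\Big[\frac{|b|}c+c^{1/4}\sqrt{2v/5}\Big]\quad a.s.$$

The right side is the criterion for choosing $c$ under weighted uniform loss.

## 5. Examples

Condition (C1) holds for the log-normal, Gamma, Weibull and Lomax densities. For a log-normal design, every function bounded by $Ce^{C|t|}$ is tempered.

The simulation models of K-S have a log-normal design, homoscedastic normal noise, and $m(x)=x^{-2}$ or $(x-1.5)^2$. Both satisfy (C1)–(C5). With $\alpha=n^{2/5}$, the largest standardized error on a compact interval is almost surely asymptotic to $\sqrt{(2/5)\log n}$, whereas

$$D_n(\alpha)\sim\frac25\Big(\frac{\pi}{128}\Big)^{1/4}\frac{\log n}{(\log\log n)^{1/4}}.$$

If the noise is uniform instead, it is bounded and $E\eta^4=9/5$, so $1<\kappa<\infty$. These are first order limits, and we make no claim about their accuracy at moderate sample sizes.

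## 6. Proofs of Main Results

We use three standard facts.

**(F1)** If $\xi_1,\dots,\xi_N$ are independent, centred and bounded by $B$, with total variance at most $V$, then

$$P\Big(\max_{n\le N}\Big|\sum_{i\le n}\xi_i\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2V+2Bz/3}\Big).$$

This is the maximal Bernstein inequality (Freedman 1975).

**(F2)** If the $\xi_i$ are i.i.d. with finite negative mean, then

$$n^{-1}\log P\Big(\sum_{i\le n}\xi_i\ge0\Big)\to\inf_{\theta\ge0}\log Ee^{\theta\xi_1}.$$

No exponential moment is required (Cramér's theorem; Dembo and Zeitouni 1998, Section 2.2).

**(F3)** The probability of an event for a sample of size $n$ is at most $3\sqrt n$ times its probability for a sample of independent Poisson$(n)$ size. This follows by conditioning on the size.

Write $L=\log(1/h)$, $\ell=\log n$, $\lambda=\lambda_n(t)=nhg(t)$, $\Sigma_n=\sum_{i\le n}k(U_i)$ and $w_i=k(U_i)/\Sigma_n$. Put

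$$B_n=\frac{\sum_iw_i[M(T_i)-M(t)]}{s(t)},\qquad S_n=\frac{\sum_iw_i\varepsilon_i}{s(t)},\qquad Z_n=(4\pi)^{1/4}\sqrt\lambda\,S_n.$$

Then $2L\sim\log\alpha$, $\sqrt{2L/(nh)}\sim r_n(\alpha)$, and

$$\hat m_{n,\alpha}-m=\sigma B_n+\sqrt{v/(nh)}\,Z_n,\qquad \tilde D_n(\alpha)\sim\sup_t|Z_n|.\tag{6.1}$$

Let $0<\delta<\min(\gamma_0,1-\gamma_1)/20$; it will be decreased when needed. Call $(t,h)$

- *dense* if $\lambda\ge n^\delta$;
- *intermediate* if $n^{-\delta}\le\lambda<n^\delta$;
- *remote* if $\lambda<n^{-\delta}$.

All estimates are uniform in $h$ and in the stated range of $t$. They remain valid if the limits on $h$ and $\lambda$ are changed by bounded factors. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The letters $c,C$ denote positive constants.

**Local estimates.** By (C1), each $g^\epsilon$ with $0<\epsilon\le 1$ is Lipschitz and integrable. Hence $g$ is bounded and vanishes at $\pm\infty$. The set $\{g\ge n^{-3}\}$ has Lebesgue measure at most $n^{o(1)}$, and tempered functions are at most $n^{o(1)}$ on it. Integrating the logarithmic derivatives gives, for any fixed $c>0$,

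$$\frac{g(t+z)}{g(t)},\ \frac{s(t+z)}{s(t)}=1+O(n^{o(1)}|z|)\qquad\text{if } g(t)\ge n^{-2},\ |z|\le n^{-c}.\tag{6.2}$$

The function $\chi^{-1}$ is smooth, with $\chi^{-1}(y)=y+y^2/6+O(y^3)$. So for $|u|\le h^{-1/2}$, the value $U_i=u$ corresponds to $T_i-t=z(u)$, and $U_i$ has density $\psi(u)$, where

$$\begin{aligned}z(u)&=hu+h^2(u^2/6-2)+O(h^3(1+|u|^3)),\\ \psi(u)&=h\,g(t+z(u))\,[1+hu/3+O(h^2u^2)].\end{aligned}\tag{6.3}$$

The *lattice of mesh* $\Delta$ consists of the pairs $(t',h')$ with $\log h'\in\Delta\mathbb Z$ and $t'\in h'\Delta\mathbb Z$. It has $O(\ell/\Delta)$ relevant values of $h'$. For each of these, at most $n^{o(1)}/(h'\Delta)$ points are not remote. If $(t',h')$ is a lattice neighbour of $(t,h)$, and $U_i'$ is the corresponding value in (2.1), then

$$|U_i-U_i'|\le C(1+|U_i|)\Delta\qquad\text{when }\min(|U_i|,|U_i'|)\le h^{-1/2}.\tag{6.4}$$

**Properties of the sample.** Fix $0<\epsilon<1$. Almost surely, for large $n$:

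(i) $g(T_i)\ge n^{-3}$ for all $i\le n$;

(ii) every interval of $g$-measure at least $4\ell/n$ contains some $T_i$ with $i\le n$;

(iii) $|\eta_i|^p\le n^{1+\epsilon}g(T_i)^{1-\epsilon}$ for all $i\le n$.

These follow from the Borel-Cantelli lemma. For (i), $P(g(T_i)<i^{-3})\le i^{-3/2}\int g^{1/2}$. For (ii), the largest uniform spacing exceeds $4\ell/n$ with probability at most $(n+1)n^{-4}$. For (iii),

$$P\big(|\eta_i|^p>i^{1+\epsilon}g(T_i)^{1-\epsilon}\big)\le Ci^{-1-\epsilon}\int g^\epsilon.$$

In particular $\max_{i\le n}|\varepsilon_i|\le n$. If (C4) holds for every $p$, then $\max_{i\le n}|\eta_i|\le n^{o(1)}$.

At a dense point, (ii) gives some $|U_i|\le1$. Observations with $|U_i|>\ell/2$ therefore contribute negligibly to $\Sigma_n$, $B_n$ and $S_n$. At an intermediate point, with $H=n^{2\delta}$, (ii) gives some $|U_i|\le H/4$. Observations with $|U_i|>H/2$ then have $w_i\le e^{-3H^2/32}$, and contribute negligibly to $B_n$ and $S_n$.

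Conditions (C1)–(C4) are assumed in all four lemmas below.

**Lemma 6.1:** *Almost surely, $\Sigma_n\sim\sqrt{2\pi}\,\lambda$ at dense points, and*

$$\sup_{t\in\mathbb R}\sqrt{g(t)}\,\big|B_n-h^2b(e^t)/s(t)\big|=o\big(h^2+(nh)^{-1/2}\big).$$

**Proof of Lemma 6.1.** At a dense point, restrict $\Sigma_n$ and $\sum_ik(U_i)[M(T_i)-M(t)]$ to $|U_i|\le\ell$. By (6.2) and (6.3), the first sum has mean $\sqrt{2\pi}\lambda(1+o(1))$. In the mean of the second, the term of order $h$ vanishes by symmetry, and Taylor's formula leaves

$$\sqrt{2\pi}\,\lambda h^2\Big[\Big(\frac16-2+\frac13\Big)M'+\frac{M'g'}g+\frac{M''}2+e_n\Big]=\sqrt{2\pi}\,\lambda h^2[b(e^t)+e_n].$$

Here $e_n\to0$ uniformly on compact sets of $t$, and $|e_n|\le C_\epsilon g^{-\epsilon}$ for every $\epsilon>0$. Hence $\sqrt g\,e_n/s\to0$ uniformly.

By (F1), outside an event of negligible probability the two sums differ from their means by at most $\sqrt\lambda\,n^{\delta/4}$ and $h\sqrt\lambda\,n^{\delta/4}$. Apply this on the lattice of mesh $n^{-10}$, use the Borel-Cantelli lemma, and pass to all dense points by (6.4). Both assertions follow at dense points.

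Elsewhere it suffices to show that $\sqrt\lambda\,(|B_n|+h^2|b|/s)\to0$. At intermediate points the bracket is at most $hHn^{o(1)}$, which is enough. At remote points, (i) bounds it by $C_\epsilon n^\epsilon g^{-\epsilon}\le C_\epsilon n^{2\epsilon}\lambda^{-\epsilon}$, which is enough for small $\epsilon$. □

Consequently, at dense points,

$$Z_n=(1+o(1))Z_n^0+o(1),\qquad Z_n^0=\frac{\sum_{i\le n}k(U_i)\varepsilon_i1\{|U_i|\le\ell\}}{s(t)(\sqrt\pi\lambda)^{1/2}}.\tag{6.5}$$

**Lemma 6.2:** *Let $\vartheta\ge0$. Suppose that, for some $c>0$, $g^\vartheta\lambda^{-1/2}(ng)^{1/p}=O(n^{-c})$ at dense points. Then for every $\epsilon>0$, almost surely for large $n$,*

$$g^\vartheta|Z_n|\le(g^\vartheta+\epsilon)\sqrt{2L}\quad\text{at all dense points.}$$

**Proof of Lemma 6.2.** We may assume $c<1$. Let $N$ run through the integers $\lceil(1+\epsilon)^j\rceil$, and consider the block $N/(1+\epsilon)\le n\le N$. Put $\tau(t)=[N^{1+c/2}g(t)^{1-c/2}]^{1/p}$. At dense points,

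$$\tau^p\ge\lambda,\qquad g^\vartheta\lambda^{-1/2}\tau\le CN^{-c/2}.$$

Let $\xi_i$ be $\varepsilon_i1\{|\eta_i|\le\tau(T_i)\}$ minus its conditional mean given $T_i$. By (iii) and (C4), eventually $|\varepsilon_i-\xi_i|\le Cs(T_i)\tau(T_i)^{1-p}$ for all $i\le N$. Replacing $\varepsilon_i$ by $\xi_i$ thus changes $g^\vartheta Z_n^0$ by at most $Cg^\vartheta\sqrt\lambda\,\tau^{1-p}\le CN^{-c/2}$. Therefore $g^\vartheta|Z_n|\le(1+\epsilon)|\hat Z_n|+o(1)$, where

$$\hat Z_n(t,h)=\frac{g^\vartheta\sum_{i\le n}k(U_i)\xi_i1\{|U_i|\le\log N\}}{s(t)(\sqrt\pi\lambda_N)^{1/2}}.$$

The summands are centred and bounded by $CN^{-c/2}$. Their total variance is at most $g^{2\vartheta}(1+o(1))$. As $g$ is bounded, (F1) gives a constant $c_1=c_1(\epsilon)>0$ such that

$$P\Big(\max_{n\le N}|\hat Z_n|\ge(g^\vartheta+\epsilon)\sqrt{2L}\Big)\le2\exp\Big\{-\frac{(g^\vartheta+\epsilon)^2L}{g^{2\vartheta}+o(1)}\Big\}\le2h^{1+c_1}.$$

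Take the lattice of mesh $N^{-\zeta}$, with $0<\zeta<\min(1,c_1\gamma_0/3)$. The sum of these probabilities over its dense points is at most $N^{2\zeta-c_1\gamma_0+o(1)}$, which is summable over the blocks.

Next compare each dense point of the lattice of mesh $N^{-10}$ with its neighbour in the coarser lattice. The difference of the two values of $\hat Z_n$ has centred summands bounded by $CN^{-c/2}$. By (6.2) and (6.4), their total variance is at most $N^{-2\zeta+o(1)}$; the two indicators differ only where $k$ is negligible. By (F1), the probability that any such difference exceeds 1 during the block is negligible.

Within a cell of the finer lattice, $\hat Z_n$ varies by $o(1)$, by (6.2) and (6.4). The Borel-Cantelli lemma finishes the proof, since $g$ is bounded and $\epsilon$ is arbitrary. □

**Lemma 6.3:** *For every nondegenerate compact interval $I_0\subset\mathbb R$ and either sign, almost surely, uniformly in $h$,*

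$$\sup_{t\in I_0}(\pm Z_n)\ge(1-o(1))\sqrt{2L}.$$

**Proof of Lemma 6.3.** Fix $0<\epsilon<1$. Choose $A>0$ with $1-\Phi(A)>e^{-(1+\epsilon)A^2/2}$, where $\Phi$ is the standard normal distribution function. Put $K=\lceil2(1-\epsilon)L/A^2\rceil$.

For a sample of Poisson$(n)$ size, $Z_n^0$ is distributed as $K^{-1/2}$ times a sum of $K$ i.i.d. centred compound Poisson variables. Their variance tends to 1. With $p'=\min(p,3)$, their Lévy measure has $p'$-th absolute moment $O((K/\lambda)^{p'/2-1})=o(1)$. Expanding the characteristic function shows that they converge to $N(0,1)$, uniformly in $t\in I_0$ and $h$. Requiring all $K$ variables, with the chosen sign, to exceed $A$ gives

$$P(\pm Z_n^0\ge A\sqrt K)\ge e^{-(1+\epsilon)A^2K/2}\ge ch^{1-\epsilon^2}.$$

There are at least $c/(h\ell)$ points of $I_0$ whose windows $\{|U_i|\le\ell\}$ are disjoint. The corresponding events are independent. The probability that none occurs is at most $\exp(-ch^{-\epsilon^2}/\ell)$, which is negligible.

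Apply (F3), a union bound over $\log h\in n^{-10}\mathbb Z$, and the Borel-Cantelli lemma. Since $A\sqrt K\ge\sqrt{2(1-\epsilon)L}$, (6.4) and (6.5) give the assertion. □

**Proof of Theorem 3.1.** Put $\vartheta=\beta-1/2$. By (3.2), there is a $c>0$, independent of $\delta$, such that

$$n^{1/p}(nh)^{-1/2}+(nh)^{-\vartheta}h^{-1/p}=O(n^{-c}).\tag{6.6}$$

The quantity $g^\vartheta\lambda^{-1/2}(ng)^{1/p}$ is monotone in $g$, and $1/(nh)\le g\le\sup g$ at dense points. Its values at these two endpoints are bounded by (6.6). So Lemma 6.2 applies.

Now suppose $\lambda_n(t)<n^\delta$. We first show that an observation with $\lambda_n(T_j)>4n^\delta$ has negligible weight. Between $t$ and $T_j$ lies a point $t^*$ with $\lambda_n(t^*)=2n^\delta$. By (6.2), $t^*$ is more than $4h\ell$ away from both. By (ii), some $T_i$ is within $h$ of $t^*$. Hence $T_i-t+d$ and $T_j-T_i$ have the same sign, and $|T_j-T_i|\ge3h\ell$. Since $\rho$ is convex and $\rho(0)=0$, it is superadditive on each half-line. Therefore

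$$w_j\le k(U_j)/k(U_i)\le\exp\{-h^{-2}\rho(T_j-T_i)\}\le e^{-\ell^2}.$$

For every other observation, (iii) gives $|\eta_j|^p\le4n^{2\epsilon+\delta}/h$. Taking $\epsilon$ small and using (i), we get $s(t)|S_n|\le n^\delta h^{-1/p}$. As $1/s$ is tempered,

$$\sqrt{nh}\,g^\beta|S_n|\le(nh)^{-\vartheta}h^{-1/p}n^{(\beta+2)\delta}\to0\tag{6.7}$$

at all points that are not dense, provided $\delta$ is small.

By Lemma 6.1 and (6.1), uniformly on $I$,

$$W(\hat m_{n,\alpha}-m)=Wb/\alpha+W\sqrt{v/(nh)}\,Z_n+o(1/\alpha+r_n(\alpha)).$$

Since $W\sqrt v\le Cg^\vartheta$, Lemma 6.2 and (6.7) give the upper bound in (3.3).

For the lower bound, note that $(Wb,W\sqrt v)$ is bounded and continuous on $I$. Given $\epsilon>0$, choose finitely many points of $I$ whose images form an $\epsilon$-net of its range. Enclose each in a nondegenerate compact sub-interval of $I$ on which this pair varies by at most $\epsilon$. Apply Lemma 6.3 on each sub-interval, with the sign of $b$ at the chosen point. This gives the lower bound up to $C\epsilon(1/\alpha+r_n(\alpha))$, and $\epsilon$ is arbitrary. □

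**Proof of Corollary 3.2.** Choose a compact interval $I'$ that contains $I$ in its interior and on which $f,\sigma>0$. There is a model satisfying (C1)–(C4) that agrees with the given one on $\{X\in I'\}$. Obtain a sample from it by replacing each observation with $X_i\notin I'$ by an independent draw from the new model conditioned on $X\notin I'$.

For $x\in I$, $X_i\notin I'$ and large $\alpha$, we have $\rho(T_i-t+d)\ge c(1+|T_i|)$. Hence $k(U_i)\le e^{-c\alpha/2}(1+X_i)^{-4}$. In both models $E[|Y|(1+X)^{-4}]<\infty$; in the original one this holds because $|fm|$ and $\sigma^2$ are $O(1+x^2)$. By the strong law and Lemma 6.1, the two estimates differ negligibly on $I$. Now apply Theorem 3.1 to the new model. □

**The Poisson model.** From here on, (C5) is assumed. Let $(u_j)$ be a Poisson process of rate $\mu$ on $\mathbb R$, with independent marks $\eta_j$ distributed as $\eta$. Define

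$$R_\mu=\frac{\sum_jk(u_j)\eta_j}{\sum_jk(u_j)},\qquad \bar R_\mu=\frac{\sum_jk(u_j)|\eta_j|}{\sum_jk(u_j)}.$$

By the Jensen and Markov inequalities,

$$P(\bar R_\mu>z)\le z^{-\nu}E|\eta|^\nu,\qquad\nu\ge1.\tag{6.8}$$

Call a positive function $z_h$ *regular* if $z_{h'}/z_h\to1$ whenever $h\to0$ and $h'/h\to1$. The next lemma turns tail bounds for $R_\mu$ into almost sure bounds for the estimate.

**Lemma 6.4:** *Let $c>0$.*

*(a) Suppose $\eta$ has all moments, $z_h\ge1$ is regular, and for small $h$,*

$$\sup_{\mu>0}P(\sqrt\mu\,|R_\mu|\ge z_h)\le h^{1+c}.$$

*If $\delta$ is small enough, then almost surely $\sqrt\lambda\,|S_n|\le(1+o(1))z_h$ at all points that are not dense.*

*(b) Suppose $\mu_h\in[1,L^2]$ and $y_h$ are regular, $y_h$ is bounded away from 0, and for small $h$,*

$$P\big(|R_{\mu_h}|\ge y_h,\ \bar R_{\mu_h}\le h^{-1/4}y_h\big)\ge h^{1-c}.$$

*Then almost surely, for large $n$ and every $h$, there is a $t$ with $\lambda\sim\mu_h$ and $|S_n|\ge(1-o(1))y_h$, uniformly in $h$.*

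**Proof of Lemma 6.4.** Take $\delta<c\gamma_0/14$. Let $R_\mu^H$ and $\bar R_\mu^H$ be the Poisson ratios restricted to the window $[-H,H]$. Let $Q_n$ and $\bar Q_n$ be the same restricted ratios computed from $(U_i,\eta_i)$, $i\le n$. An empty window gives the value 0. At intermediate points, (6.2) shows that eventually

$$|S_n-Q_n|\le h^{1/2}\bar Q_n+1/n.\tag{6.9}$$

Fix an intermediate point, and let $|\lambda/\mu-1|\le n^{-5\delta}$. By (6.2) and (6.3), $n\psi(u)/\mu=1+O(n^{-5\delta})$ on the window. So $\varpi=P(|U_1|\le H)$ satisfies

$$n\varpi=2H\mu+O(n^{-2\delta})=O(n^{3\delta}).$$

Consider the marked configuration of the sample in the window. At a configuration with $j$ points, its likelihood ratio with respect to the Poisson model is

$$\frac{n!}{(n-j)!\,n^j}(1-\varpi)^{n-j}e^{2H\mu}\prod_{i=1}^j\frac{n\psi(u_i)}\mu.$$

For a sample of Poisson$(n)$ size, the ratio is $e^{2H\mu-n\varpi}\prod_i[n\psi(u_i)/\mu]$. Both tend to 1 uniformly for $j\le n^{4\delta}$, and larger $j$ have negligible probability in all three models. Thus, for either kind of sample and every event $E$ determined by the window,

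$$P_{\rm sample}(E)=(1+o(1))P_\mu(E)+\text{a negligible term}.\tag{6.10}$$

In the Poisson model, outside an event of negligible probability, there is a point in $[-H/4,H/4]$ and $\sum_{|u_j|>H}k(u_j)(1+|\eta_j|)\le e^{-H^2/4}$. The second statement follows from Markov's inequality. When both hold,

$$|R_\mu-R_\mu^H|\le(1+|R_\mu^H|)/n,\qquad|\bar R_\mu-\bar R_\mu^H|\le(1+\bar R_\mu^H)/n.\tag{6.11}$$

(a) We have $\max_{i\le n}|\eta_i|\le n^{o(1)}$. So at remote points $\sqrt\lambda|S_n|\le C_\epsilon n^{2\epsilon}\lambda^{1/2-\epsilon}$, which tends to 0 for small $\epsilon$.

For intermediate points, fix $\epsilon>0$ and use the blocks $N/(1+\epsilon)\le n\le N$ of Lemma 6.2. Keep $H=N^{2\delta}$ throughout a block, and take the lattice of mesh $N^{-5\delta}$. By (6.4), moving to a lattice neighbour $(t',h')$ changes the kernel weights in the window by factors $1+O(N^{-\delta})$. Together with (6.9), this gives

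$$\sqrt\lambda\,|S_n(t,h)-Q_n(t',h')|\le N^{-\delta/2+o(1)}.$$

At a lattice point, let

$$E_n=\{\sqrt{\lambda_N}\,|Q_n|\ge(1+\epsilon)z_{h'}\}.$$

Since $\lambda_N\le(1+\epsilon)\lambda_n$, (6.10), (6.11) and the hypothesis yield $P(E_n)\le3(h')^{1+c}$.

If some $E_n$ occurs in the block, then either $E_N$ occurs, or $E_n\cap E_{n+1}^c$ occurs for some $n<N$ in the block. The latter requires observation $n+1$ to fall in the window, an event independent of $E_n$. Hence

$$P\Big(\bigcup_nE_n\Big)\le(1+N\varpi)\max_nP(E_n)\le CN^{3\delta}(h')^{1+c}.$$

The sum over the lattice is at most $N^{13\delta-c\gamma_0+o(1)}$, which is summable over the blocks. The Borel-Cantelli lemma and the regularity of $z_h$ prove (a).

(b) Fix $h$. Since $g$ is continuous and vanishes at infinity, there is a $t_0$ with $nhg(t_0)=\mu_h$. By (6.2), $|\lambda/\mu_h-1|\le n^{-5\delta}$ on $[t_0,t_0+n^{-6\delta}]$. This interval contains at least $n^{-9\delta}/h$ points with disjoint windows.

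For a sample of Poisson size, the events

$$\big\{|Q_n|\ge(1-n^{-1/2})y_h,\ \bar Q_n\le2h^{-1/4}y_h\big\}$$

at these points are independent. By (6.10) and (6.11), each has probability at least $h^{1-c}/2$. The probability that none occurs is at most $\exp(-n^{-9\delta}h^{-c}/2)$, which is negligible.

By (F3) and the Borel-Cantelli lemma, eventually one of these events occurs in the actual sample for every relevant $h$ with $\log h\in n^{-10}\mathbb Z$. There, (6.9) gives $|S_n|\ge(1-o(1))y_h$. Regularity, (6.4) and the bound $\max_i|\varepsilon_i|\le n$ extend this to every $h$. □

When $\gamma_0\ge1/5$, we have $nh^5=O(1)$, so Lemma 6.1 gives

$$\sup_t\sqrt\lambda\,|B_n|=O(1),\qquad D_n(\alpha)-\tilde D_n(\alpha)=O(1)\quad a.s.$$

The bias can therefore be ignored in the remaining proofs.

**Proof of Theorem 3.3.** (a) Choose $\epsilon>0$ with $1/p-\epsilon>(1-\gamma)/2$. With probability tending to 1, some $i\le n$ has $X_i$ in the middle third of $I$ and $|\eta_i|\ge n^{1/p-\epsilon}$. Take the first such $i$ and put $t=T_i+d$, so that $k(U_i)=1$.

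Given all the $X_j$ and $|\eta_j|$, symmetry gives $|\sum_jk(U_j)\varepsilon_j|\ge|\varepsilon_i|$ with probability at least $1/2$. By Lemma 6.1, with probability at least $1/2-o(1)$,

$$\sup_{x\in I}|S_n|\ge cn^{1/p-\epsilon}/(nh).$$

The right side divided by $r_n(\alpha)$ tends to infinity. So the limit superior in (a) is infinite with probability at least $1/2$. That event is invariant under finite permutations of the observations, and the Hewitt-Savage law shows that it has probability 1.

(b) As $g$ is bounded, we may assume $\beta\ge1/2$. Take $\mu_h=1$ and $y_h=h^{-(1-2c)/p}$, with $c>0$ small. Choose $w_0>0$ such that the largest normalized weight in $R_1$ is at least $w_0$ with probability at least $1/2$. By symmetry,

$$P(|R_1|\ge y_h)\ge\tfrac14P(|\eta|\ge y_h/w_0)=h^{1-2c+o(1)}.$$

By (6.8), $P(\bar R_1>h^{-1/4}y_h)\le Ch^{1-2c+p/4}$. Thus Lemma 6.4(b) applies, and

$$\sup_tg^\beta|S_n|\ge(1-o(1))(nh)^{-\beta}h^{-(1-2c)/p}.$$

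For small $c$, this exceeds $r_n(\alpha)$ by a positive power of $n$. □

**Proof of Theorem 3.4.** We prove (b) first. Fix a sign and write $\varphi(z)=Ee^{z(\pm\eta-y)}$ for $z\ge0$.

*Necessity in (b).* Suppose $\kappa<\infty$, so that $J_\pm(y)\ge cy^2$. Let $y\ge1$, and suppose $P(\pm\eta>y+1)=e^{-\Lambda}>0$. Then $\varphi(z)\ge\max(1-zy,\,e^{z-\Lambda})$. Since $k\ge1/2$ on $[-1,1]$,

$$\begin{aligned}\int[1-\varphi(\theta k)]&\le2-2e^{\theta/2-\Lambda}+\int\min(1,\theta yk)\\&\le C+\sqrt{8\log y}+\sqrt{8\log(1+\theta)}-2e^{\theta/2-\Lambda}.\end{aligned}$$

For $\theta>4\Lambda$ we have $e^{\theta/2-\Lambda}\ge e^{\theta/4}$, so the last two terms together are bounded above. Hence

$$cy^2\le J_\pm(y)\le C+\sqrt{8\log y}+\sqrt{8\log(1+4\Lambda)}.$$

Thus $\Lambda\ge\exp(c'y^4)$ for large $y$. This tail bound, for both signs, gives $E\exp(\exp(c''\eta^4))<\infty$ for small $c''>0$.

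*Sufficiency in (b).* Suppose $A=E\exp(\exp(c\eta^4))<\infty$. For large $y$, put $\theta=\exp(cy^4/32)$. Then $\theta z\le\exp(cz^4)$ for all $z\ge y/2$, so $Ee^{\theta(\pm\eta-y/2)}\le1+A$. For $0\le z\le\theta$, Jensen's inequality gives

$$\varphi(z)\le(1+A)^{z/\theta}e^{-zy/2}\le e^{-z}.$$

Consequently

$$J_\pm(y)\ge\int(1-e^{-\theta k})\ge(1-e^{-1})\sqrt{8\log\theta}=c'y^2.$$

For $y\le1$ and $0\le z\le1$, we have $\varphi(z)\le1-zy+Cz^2$. Taking $\theta$ to be a small multiple of $y$ again bounds $J_\pm(y)/y^2$ away from 0. The remaining values of $y$ are covered because $J_\pm$ is nondecreasing. So $\kappa<\infty$.

*Lower bound in (a).* The event $\{\pm R_\mu\ge y\}$ equals $\{\Xi_\mu\ge0\}$, where $\Xi_\mu=\sum_jk(u_j)(\pm\eta_j-y)$. The exponential formula for Poisson processes gives

$$\log Ee^{\theta\Xi_\mu}=-\mu\int[1-\varphi(\theta k)].\tag{6.12}$$

Fix $y,A>0$ with $AJ(y)<1$, and put $\mu_h=\lfloor AL\rfloor$. Then $\Xi_{\mu_h}$ is distributed as a sum of $\mu_h$ independent copies of $\Xi_1$. By (F2),

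$$P(|R_{\mu_h}|\ge y)\ge h^{AJ(y)+o(1)}.$$

The probability $P(\bar R_{\mu_h}>h^{-1/4}y)$ is of smaller order. If $J(y)=0$, this follows from (6.8) with $\nu=2$. If $J(y)>0$, then $\eta$ and $-\eta$ both have an exponential moment, and we use (6.8) with $\nu=4$.

Lemma 6.4(b) and (6.1) now give

$$\liminf_n\ \inf_{\alpha\in\mathcal A_n}\frac{\tilde D_n^2(\alpha)}{\log\alpha}\ge\sqrt\pi Ay^2\quad a.s.$$

Along a suitable sequence of pairs $(A,y)$, the right side tends to $\kappa^2$, whether or not $\kappa$ is finite.

*Upper bound in (a).* Suppose $\kappa<\kappa'<\infty$. By (6.12) and Markov's inequality, for all $\mu,z>0$,

$$P(\sqrt\mu\,|R_\mu|\ge z)\le2e^{-\mu J(z/\sqrt\mu)}\le2e^{-\sqrt\pi z^2/\kappa'^2}.\tag{6.13}$$

As $\mu\to\infty$, $(4\pi)^{1/4}\sqrt\mu R_\mu$ converges in distribution to $N(0,1)$. Comparing (6.13) with the normal tail shows that $\kappa'\ge1$. Hence $\kappa\ge1$.

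By (b), $\eta$ has all moments. By (6.13), Lemma 6.4(a) applies with $z_h^2=(1+2c)\kappa'^2L/\sqrt\pi$. It bounds $Z_n^2$ by $(1+2c+o(1))\kappa'^2\,2L$ at points that are not dense. At dense points, Lemma 6.2 with $\vartheta=0$ and $p>4/\delta$ bounds $Z_n^2$ by $(1+o(1))2L$. Let $c\downarrow0$ and $\kappa'\downarrow\kappa$.

*Part (c).* We may assume $\kappa<\infty$. The integral in (3.4) is concave in $\theta$. It is analytic near $(\theta,y)=(0,0)$, where it equals

$$-\sum_{j\ge1}\frac{\theta^j}{j!}\sqrt{\frac{2\pi}j}\,E(\pm\eta-y)^j.$$

By the implicit function theorem and concavity, its maximizer is $\theta=\sqrt2y+O(y^2)$ as $y\downarrow0$. The error is $O(y^3)$ if $E\eta^3=0$. Substitution gives

$$\frac{J_\pm(y)}{\sqrt\pi y^2}=1\mp\frac{2E\eta^3}{3\sqrt3}\,y+O(y^2),$$

and, when $E\eta^3=0$,

$$\frac{J_\pm(y)}{\sqrt\pi y^2}=1+\Big(\frac2{\sqrt3}-1-\frac{E\eta^4}{6\sqrt2}\Big)y^2+O(y^3).$$

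Under either condition in (c), $J(y)<\sqrt\pi y^2$ for small $y$. □

**Proof of Theorem 3.5.** Put $G(z)=\sqrt{8\log z}$ and

$$\mu_h^*=\frac{qL}{(q+2)G(L)},\qquad y_h^*=\Big(\frac{2L}{(q+2)a}\Big)^{1/q},\qquad z_h^*=\sqrt{\mu_h^*}\,y_h^*.$$

By (6.1), assertion (3.5) is equivalent to $\sup_t\sqrt\lambda|S_n|\sim z_h^*$. All moments of $\eta$ are finite, so Lemma 6.2 shows that dense points contribute $O(\sqrt L)=o(z_h^*)$. It remains to check the hypotheses of Lemma 6.4.

*Lower bound.* Fix a small $\epsilon>0$. Let $\mu=(1-\epsilon)\mu_h^*$ and $y=(1-\epsilon)^{1/q}y_h^*$, so that $\mu G(L)+ay^q=(1-\epsilon)L$. Consider the event on which both of the following hold:

- The interval $|u|\le G(L)/2$ contains exactly one Poisson point. This point lies in $|u|\le1/L$, and its mark exceeds $y$ in absolute value.
- The sum of $k(u_j)(1+|\eta_j|)$ over $|u_j|>G(L)/2$ is at most $\epsilon$.

The two requirements are independent. The sum in the second has mean at most $8\mu/(LG(L))=o(1)$. So for small $h$, the event has probability at least

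$$(\mu/L)\,e^{-\mu G(L)}P(|\eta|>y)=h^{1-\epsilon+o(1)}.$$

On this event $|R_\mu|\ge[k(1/L)y-\epsilon]/(1+\epsilon)\ge(1-2\epsilon)y$. By (6.8) with $\nu=4$, Lemma 6.4(b) applies with $y_h=(1-2\epsilon)y$. Letting $\epsilon\downarrow0$ gives the lower bound.

*Upper bound.* Write $\|\cdot\|_\nu$ for the $L^\nu$ norm. The tail assumption and Stirling's formula give $\|\eta\|_\nu\sim(\nu/(eaq))^{1/q}$ as $\nu\to\infty$. We claim that

$$\sup_{\mu>0}\|\sqrt\mu R_\mu\|_\nu\le(1+o(1))\Big(\frac{\nu}{2eG(\nu)}\Big)^{1/2}\|\eta\|_\nu,\qquad\nu\to\infty.\tag{6.14}$$

Fix $0<\epsilon<1/4$. Given the Poisson points, Minkowski's inequality bounds the norm of $R_\mu$ by $\|\eta\|_\nu$. This settles the range $\mu<\nu^{1-\epsilon}$.

Now let $\mu\ge\nu^{1-\epsilon}$. Put $K=\lfloor\nu^\epsilon\rfloor$, $\Sigma=\sum_jk(u_j)$, $\omega_j=k(u_j)/\Sigma$ and $Q=(\sum_j\omega_j\eta_j^2)^{1/2}$.

Condition on the points, and suppose $\Sigma\ge K$. Then $K\omega_j\le1$. Lay intervals of lengths $K\omega_j$ end to end on $[0,K)$, and select those hit by an independent uniform shift of $\mathbb Z$. This is the systematic sampling scheme of Madow (1949). It selects exactly $K$ indices, and it selects $j$ with probability $K\omega_j$. So $Q^2$ is a mixture of averages of $K$ distinct terms $\eta_j^2$. With $q'=\max(q,2)$, Jensen's inequality and the comparison of $\ell^2$ and $\ell^q$ norms give

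$$\|Q\|_\nu\le\Big\|\Big(\frac1K\sum_{j\le K}\eta_j^2\Big)^{1/2}\Big\|_\nu\le K^{-1/q'}\Big\|\sum_{j\le K}|\eta_j|^q\Big\|_{\nu/q}^{1/q}\le CK^{-1/q'}\nu^{1/q}.$$

The last step uses $E\exp(\frac a2\sum_{j\le K}|\eta_j|^q)\le C^K$ and $K\le\nu$.

We have $|R_\mu|\le Q$. Also $\sum_j\omega_j^2\eta_j^2\le Q^2/\Sigma$, so symmetrization and Khintchine's inequality give $\|R_\mu\|_\nu\le2\sqrt{\nu/\Sigma}\,\|Q\|_\nu$. Hence, conditionally on the points,

$$\|R_\mu\|_\nu\le C\min\big(1,\sqrt{\nu/\Sigma}\big)K^{-1/q'}\nu^{1/q}\qquad\text{on }\{\Sigma\ge K\}.\tag{6.15}$$

For $\theta,z>0$,

$$P(\Sigma<z)\le\exp\Big\{\theta z-\mu\int(1-e^{-\theta k})\Big\}.$$

Take $\theta=1$ and use $\int(1-e^{-k})\ge\sqrt{2\pi}-\sqrt\pi/2>3/2$. This gives $P(\Sigma<\mu)\le e^{-\mu/2}$.

Restricting the integral to $\{\theta k\ge\log\theta\}$ shows that $\int(1-e^{-\theta k})\ge(1-o(1))G(\theta)$ as $\theta\to\infty$. Taking $\theta=\mu/K\ge\nu^{1-2\epsilon}$ therefore gives, for large $\nu$,

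$$P(\Sigma<K)\le e^{-(1-2\epsilon)\mu G(\nu)}.$$

Split according to whether $\Sigma<K$, $K\le\Sigma<\mu$ or $\Sigma\ge\mu$. By (6.15),

$$\|\sqrt\mu R_\mu\|_\nu\le\sqrt\mu\,e^{-(1-2\epsilon)\mu G(\nu)/\nu}\|\eta\|_\nu+C\big(\sqrt\mu\,e^{-\mu/(2\nu)}+\sqrt\nu\big)K^{-1/q'}\nu^{1/q}.$$

The maximum of the first term over $\mu$ is $[\nu/(2e(1-2\epsilon)G(\nu))]^{1/2}\|\eta\|_\nu$. The second term is $O(\nu^{1/2+1/q-\epsilon/q'})$, which is of smaller order. As $\epsilon$ is arbitrary, (6.14) follows.

Finally take $\nu=2qL/(q+2)$. The right side of (6.14) is then $(1+o(1))e^{-L/\nu}z_h^*$. For every $\epsilon>0$ and small $h$, Markov's inequality gives

$$\sup_{\mu>0}P\big(\sqrt\mu\,|R_\mu|\ge(1+\epsilon)z_h^*\big)\le e^{-L}(1+\epsilon/2)^{-\nu}=h^{1+c}$$

for some $c>0$. Lemma 6.4(a) now yields the upper bound, which completes the proof. □
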